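\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title{Dimension-Independent Copy Complexity of Quantum Kernel Learning via Gaussian Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum kernel methods train a classical model on the fidelities between quantum states, and these fidelities must be inferred from finitely many copies of the states. We determine how many copies are needed when arbitrary adaptive and entangled measurements are allowed. For $n$ pure training states, regularization parameter $\lambda$, and objective accuracy $\varepsilon$, the optimal number is of order
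$\lambda^{-1}\varepsilon^{-2}\bigl(\lambda^{-1}+\min\{n,(\lambda\varepsilon)^{-1}\}\bigr)$
for support vector machines and of order $\lambda^{-2}\varepsilon^{-1}$ for kernel ridge regression. The upper and lower bounds match up to absolute constants and do not depend on the number of qubits. The upper bounds rest on a joint measurement that moves the unknown states into a small known space, preserving their Gram matrix, and then reads out each of them with independent Gaussian noise. Stochastic gradient descent on the resulting sketches attains both rates. The analysis also covers the squared hinge and logistic losses, for which it is optimal when $n\lesssim\lambda^{-1}$.
\end{abstract}

\section{Introduction}

Quantum kernel methods \cite{havlicek,schuld} represent each input by a quantum state $\psi$ and run a classical kernel machine with the fidelity kernel $K(\psi,\psi')=|\psi^*\psi'|^2$. They have a convex training problem, admit a provable quantum advantage on some tasks \cite{liu}, and apply directly to states produced by an experiment \cite{anai}. Unlike a classical kernel, the fidelity cannot be evaluated exactly. It must be inferred by measuring copies of the states, so the number of copies is a basic cost of training \cite{banchi}. This paper determines that cost.

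The usual approach estimates kernel entries one at a time. Each measurement shot, for example a swap test on two copies, returns one bit about one entry. Gentinetta, Thomsen, Sutter, and Woerner \cite{gentinetta} studied how many shots are needed to train a support vector machine (SVM) on $n$ states. For the hinge loss and objective accuracy $\varepsilon$, they obtained $O(\min\{n^2\varepsilon^{-3},\varepsilon^{-5}\})$ shots at fixed regularization, under an empirically motivated assumption. For the squared hinge loss with regularization of order $1/n$, they obtained $O(n^{4.67}\tau^{-2})$ shots for accuracy $\tau$ in the decision function, under a data assumption, improving the bound $O(n^6\tau^{-2})$ of \cite{liu}. Anai et al.\ \cite{anai} proved a generalization guarantee with $O(n^4\log n)$ training measurements. Adaptive allocation of shots among entries is studied in \cite{xu,miroszewski,do}. For classical kernels with exact entries, query lower bounds appear in \cite{cms,fwy}. In particular, $\Omega(\lambda^{-2})$ exact entries are needed for small constant error with regularization parameter $\lambda$ \cite{cms}.

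A learner who holds the copies can also measure them in other ways. For two states, joint measurements on many copies estimate the overlap more accurately than swap tests \cite{bartlett,fanizza}. Classical shadows \cite{huang,grier} give a reusable description of each state. However, measuring two states of dimension $D$ separately requires $\Omega(\sqrt D)$ copies to estimate their overlap \cite{anshu}, which is exponential in the number of qubits.

These results leave open the optimal number of copies for training, over all measurement strategies. We answer this question for pure states, in three steps.

First, we construct a measurement that is reusable in the manner of a classical shadow and whose cost does not depend on $D$. Any $m$ unknown states can be moved into $\C^m$ without changing their Gram matrix. There, about $R$ copies of a state yield that state plus Gaussian noise of variance $1/R$ per coordinate. With $R\ge3m$ copies of each state, all $m^2$ kernel entries are estimated at once with variance $O(1/R)$. Entrywise estimation spends $R$ shots on every pair for the same variance.

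Second, we analyze stochastic gradient descent (SGD) on these noisy descriptions. The resulting numbers of copies are
\[
O\Bigl(\frac{1}{\lambda^2\varepsilon^2}+\frac{\min\{n,(\lambda\varepsilon)^{-1}\}}{\lambda\varepsilon^2}\Bigr)
\ \text{ for SVMs},
\qquad
O\Bigl(\frac1{\lambda^2\varepsilon}\Bigr)\ \text{ for ridge regression};
\]
see Theorems~\ref{thm:convex} and~\ref{thm:ridge}. No further assumption on the states is needed. At fixed $\lambda$, the first bound is $O(\min\{n\varepsilon^{-2},\varepsilon^{-3}\})$. At fixed $\varepsilon$, both bounds are $O(\lambda^{-2})$. Thus the number of copies is of the same order as the number of \emph{exact} kernel evaluations that a classical learner needs.

Third, Theorem~\ref{thm:lower} shows that both bounds are optimal in $n$, $\lambda$, and $\varepsilon$ simultaneously, even for adaptive algorithms with unlimited quantum memory.

Several ingredients are borrowed. The compression step replaces one register of the Schur--Weyl decomposition, an idea used in the random purification channel \cite{twz,pstw}; see also \cite{cwz}. The readout is a Poissonized form of Hayashi's measurement \cite{hayashi}, whose unbiased version was studied in \cite{grier}. Using separate noisy copies of an example for prediction and for the update follows \cite{css}. The averaging schemes come from \cite{lacoste} and \cite{neu}.

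Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:sketch} introduces Gaussian sketches, and Section~\ref{sec:main} states the algorithms and the upper and lower bounds. These bounds are proved in Section~\ref{sec:proofs}. Appendix~\ref{app} contains the proofs for Section~\ref{sec:sketch}.

\section{Mathematical Preliminaries}\label{sec:prelim}

A training set consists of unit vectors $\psi_1,\dots,\psi_n\in\C^D$ and labels $y_1,\dots,y_n\in[-1,1]$. Put $\rho_i=\psi_i\psi_i^*$. Hermitian matrices form a real Hilbert space with inner product $\ip AB=\tr(AB)$ and norm $\|\cdot\|$, and $\ip{\rho_i}{\rho_k}=K(\psi_i,\psi_k)$. The training objective is
\begin{equation}\label{eq:F}
F(W)=\frac1n\sum_{i=1}^n\ell\bigl(\ip W{\rho_i},y_i\bigr)+\frac\lambda2\|W\|^2,
\qquad 0<\lambda\le1 .
\end{equation}
Its minimizer $W_\star$ lies in the span of the $\rho_i$. A vector $\alpha\in\R^n$ represents $W(\alpha)=\sum_i\alpha_i\rho_i$, that is, the predictor $\sum_i\alpha_iK(\psi_i,\cdot)$. We call $\alpha$ \emph{$\varepsilon$-optimal} if $F(W(\alpha))\le F(W_\star)+\varepsilon$.

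We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. The constants $c$, $C$, and those in $\lesssim$ and $\asymp$ are absolute.

\paragraph{Loss functions.}
The exponent $q$ below records whether the loss is Lipschitz or smooth.

\begin{assumption}\label{ass}
For every $y$, the function $\ell(\cdot,y)$ is convex and nonnegative, and $\ell(0,y)\le1$. Either all these functions are $1$-Lipschitz, and we set $q=1$, or they all have $1$-Lipschitz derivatives, and we set $q=2$.
\end{assumption}

The hinge loss $(1-yp)_+$ and the absolute loss $|p-y|$ have $q=1$. The squared loss $\frac12(p-y)^2$, the squared hinge loss $\frac12(1-yp)_+^2$, and the logistic loss $\log(1+e^{-yp})$ have $q=2$. We write $\ell'$ for the right derivative in $p$. Assumption~\ref{ass} gives $F(W_\star)\le1$ and $\|W_\star\|^2\le2/\lambda$.

\paragraph{Copy complexity.}
An algorithm knows $D$, $\lambda$, $\varepsilon$, and the labels, but not the states. It may repeatedly name an index $i$ and receive one copy of $\psi_i$. Between requests it may apply any quantum operation or measurement to everything it holds. It finally outputs a classical vector $\alpha$.

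\begin{definition}
The copy complexity $N_\ell(n,\lambda,\varepsilon)$ is the least $N$ such that, for every $D$, some algorithm requests at most $N$ copies and outputs an $\varepsilon$-optimal vector with probability at least $2/3$ on every training set of size at most $n$.
\end{definition}

\paragraph{Schur--Weyl duality.}
Under the commuting actions of the symmetric group $S_k$ and the unitary group $U(D)$,
\begin{equation}\label{eq:SW}
(\C^D)^{\otimes k}\cong\bigoplus_\nu\mathcal S_\nu\otimes\mathcal Q^D_\nu ,
\end{equation}
where $\nu$ ranges over partitions of $k$ with at most $D$ rows \cite{goodman}. The $\mathcal S_\nu$ are pairwise inequivalent irreducible representations of $S_k$ and do not depend on $D$. The $\mathcal Q_\nu^D$ are pairwise inequivalent irreducible representations of $U(D)$.

\paragraph{Discrimination of pure states.}
For unit vectors $\chi_j,\chi_j'$, the outcome distributions of any measurement on $\bigotimes_j\chi_j$ and $\bigotimes_j\chi'_j$ have total variation distance at most
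\begin{equation}\label{eq:helstrom}
\Bigl(1-\prod_j|\chi_j^*\chi_j'|^2\Bigr)^{1/2}\le\Bigl(\sum_j|\chi_j-\chi_j'|^2\Bigr)^{1/2}.
\end{equation}
The first expression is Helstrom's bound \cite{helstrom}. The inequality follows from $1-|\chi^*\chi'|^2\le|\chi-\chi'|^2$.

\section{State Compression and Gaussian Sketches}\label{sec:sketch}

The value $F(W(\alpha))$ depends on the states only through their Gram matrix. The learner may therefore work with any family of vectors that has the same Gram matrix, and a family of $m$ vectors fits in $\C^m$. We describe such a family by the following random matrices.

\begin{definition}
A \emph{Gaussian sketch of intensity $R$} of a unit vector $\varphi\in\C^m$ is the matrix
\[
X=(\varphi+z)(\varphi+z)^*-I/R,
\]
where $z$ is a circularly symmetric complex Gaussian vector with $\E zz^*=I/R$. Its \emph{noise} is $\xi=X-\varphi\varphi^*$.
\end{definition}

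The next theorem shows that the inner products between sketches can be sampled exactly, at an expected cost of $R$ copies per sketch.

\begin{theorem}[Sampling Gaussian sketches]\label{thm:sketch}
Fix $D$, $m$, and $R_1,\dots,R_L>0$. There is a procedure with the following property. Let $\chi_1,\dots,\chi_L\in\C^D$ be unknown unit vectors, not necessarily distinct, whose span has dimension at most $m$. The procedure draws independent $k_l\sim{\rm Poisson}(R_l)$, consumes $k_l$ copies of $\chi_l$, and outputs a matrix distributed as
\[
\bigl(\ip{X_l}{X_{l'}}\bigr)_{l,l'\le L}.
\]
Here the $X_l$ are independent sketches of $\varphi_l$ with intensity $R_l$, and $\varphi_1,\dots,\varphi_L\in\C^m$ is any family with the same Gram matrix as $\chi_1,\dots,\chi_L$.
\end{theorem}

The procedure never learns the span of the states. It discards the register $\mathcal Q^D_\nu$ in \eqref{eq:SW}, which records the position of this span in $\C^D$, and installs a fresh register $\mathcal Q_\nu^m$. It then measures the copies of each compressed state separately.

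\begin{proposition}[Noise bounds]\label{prop:noise}
There is an absolute constant $C_0\ge3$ for which the following statements hold.
\begin{enumerate}
\item[(1)] The noise of a sketch has mean zero. If $R\ge1$, then $\E\ip\xi A^2\le3\|A\|^2/R$ for every Hermitian $A$. If $R\ge3m$, then $\E\|\xi\|^2\le1$.
\item[(2)] Let $\xi_1,\dots,\xi_m$ be the noises of $m$ independent sketches in $\C^m$ with intensity $R\ge m$. With probability at least $9/10$,
\begin{equation}\label{eq:uniform}
\frac1m\sum_{i=1}^m\ip{\xi_i}A^2\le\frac{C_0}R\|A\|^2\qquad\text{for all Hermitian }A .
\end{equation}
\end{enumerate}
\end{proposition}

For example, if $R\ge3m$, then the inner product of two independent sketches is an unbiased estimate of the fidelity with variance at most $9/R$.

\begin{remark}[Joint measurements are necessary]
Take two training states with label $1$, the squared loss, and small constants $\lambda,\varepsilon$. An $\varepsilon$-optimal $\alpha$ predicts nearly $1$ on both states, so $\alpha_1+\alpha_2$ is close to $2/(1+K(\psi_1,\psi_2))$. Training therefore distinguishes two equal Haar-random states from two independent ones. By \cite{anshu}, this takes $\Omega(\sqrt D)$ copies if the copies of $\psi_1$ and of $\psi_2$ are processed by local operations and classical communication.
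\end{remark}

\section{Copy Complexity of Quantum Kernel Learning}\label{sec:main}

\paragraph{SGD with sketched predictions.}
Fix a horizon $T$ and draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n\}$. Step $t$ uses two sketches of example $i_t$: an update sketch $X_t'$ of intensity $R'$ and a prediction sketch $X_t$ of intensity $R$. Every step has its own update sketch. Prediction sketches are obtained in one of two ways.
\begin{itemize}
\item In the \emph{fresh mode}, $m=T$ and every step has its own prediction sketch.
\item In the \emph{reuse mode}, $m=n$. We take one sketch $Y_i$ of each example and set $X_t=Y_{i_t}$.
\end{itemize}
One application of Theorem~\ref{thm:sketch} supplies all the numbers $\ip{X_s'}{X_t}$. In either mode, its expected cost is
\begin{equation}\label{eq:cost}
mR+TR'\quad\text{copies}.
\end{equation}
The remaining computation is classical. Given step sizes $\eta_t$ and a shrinkage parameter $\lambda'\in\{0,\lambda\}$, define for $t=1,\dots,T$
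\begin{equation}\label{eq:sgd}
\begin{cases}
\widehat p_t=\sum_{s<t}a_s^{(t)}\ip{X_s'}{X_t},\qquad g_t=\ell'(\widehat p_t,y_{i_t}),\\[3pt]
a^{(t+1)}_s=(1-\lambda'\eta_t)a_s^{(t)}\ \ (s<t),\qquad a_t^{(t+1)}=-\eta_tg_t .
\end{cases}
\end{equation}
These coefficients represent the matrices $W_t=\sum_{s<t}a_s^{(t)}\rho_{i_s}$ on the original space, which satisfy
\begin{equation}\label{eq:W}
W_1=0,\qquad W_{t+1}=(1-\lambda'\eta_t)W_t-\eta_tg_t\rho_{i_t}.
\end{equation}
This is kernel SGD in which the true prediction $p_t=\ip{W_t}{\rho_{i_t}}$ has been replaced by $\widehat p_t$.

\subsection{Upper Bounds on the Number of Copies}\label{sec:upper}

We begin with general convex losses, using decreasing step sizes and a weighted average of the iterates.

\begin{theorem}\label{thm:convex}
Under Assumption~\ref{ass}, for all $n\ge1$ and $\lambda,\varepsilon\in(0,1]$,
\[
N_\ell(n,\lambda,\varepsilon)\;\lesssim\;
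\frac1{\lambda^2\varepsilon^{2/q}}
+\frac{\min\{n,(\lambda\varepsilon)^{-1}\}}{\lambda\,\varepsilon^{2/q}} .
\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:convex}.}
Consider the hinge loss. SGD takes $T\asymp(\lambda\varepsilon)^{-1}$ steps and needs predictions that are accurate to order $\varepsilon$. The two terms correspond to the two sketches.

\medskip\noindent
\emph{Update sketches.} Their noises are independent and are multiplied by coefficients of size about $(\lambda T)^{-1}$. They contribute a variance of order $(\lambda^2TR')^{-1}$ to a prediction. Hence $TR'\asymp(\lambda\varepsilon)^{-2}$ copies suffice, and these copies serve all later steps.

\medskip\noindent
\emph{Prediction sketches.} They contribute a variance of order $\|W_t\|^2/R\lesssim(\lambda R)^{-1}$. Each visited example therefore needs $R\asymp\lambda^{-1}\varepsilon^{-2}$ copies. By comparison, a swap test against a support state sampled in proportion to $|a_s^{(t)}|$ has second moment $(\sum_s|a_s^{(t)}|)^2$, which can be of order $\lambda^{-2}$. The sketch gains a factor $\lambda^{-1}$ over this estimator.

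\medskip
For the squared loss, the second term of Theorem~\ref{thm:convex} can be removed. We use a short run of random length whose output is exactly unbiased for $W_\star$, and average independent runs.

\begin{theorem}\label{thm:ridge}
For the squared loss, for all $n\ge1$ and $\lambda,\varepsilon\in(0,1]$,
\[
N_\ell(n,\lambda,\varepsilon)\lesssim\frac1{\lambda^2\varepsilon}.
\]
\end{theorem}

\begin{remark}[Accuracy of the decision function]
By strong convexity, a $(\lambda\tau^2/2)$-optimal $\alpha$ satisfies $\|W(\alpha)-W_\star\|\le\tau$. Its predictor is then within $\tau$ of the optimal one on every state. For the squared hinge loss with $\lambda\asymp1/n$, Theorem~\ref{thm:convex} gives $O(n^3\tau^{-2})$ copies, compared with $O(n^{4.67}\tau^{-2})$ shots in \cite{gentinetta}. For the hinge loss at fixed $\lambda$, it gives $O(\min\{n\tau^{-4},\tau^{-6}\})$ copies, compared with $O(\min\{n^2\tau^{-6},\tau^{-10}\})$ shots there.
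\end{remark}

\begin{remark}[Population risk]
The analysis of the fresh mode uses only that the examples are drawn independently from one distribution. It therefore applies when the average in \eqref{eq:F} is a population risk. Let $B\ge1$ and $\lambda=\varepsilon/B^2$. Excess risk $O(\varepsilon)$ over $\{\|W\|\le B\}$ is then attained with $O(B^4\varepsilon^{-5})$ copies for Lipschitz losses and $O(B^4\varepsilon^{-3})$ copies for the squared loss.
\end{remark}

\subsection{Lower Bounds}

No measurement strategy improves these rates for SVMs or ridge regression.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for $n\ge12$ and $\lambda,\varepsilon\in(0,c_0]$.
\begin{enumerate}
\item[(1)] For each of the five losses listed after Assumption~\ref{ass}, $N_\ell(n,\lambda,\varepsilon)\gtrsim\lambda^{-2}\varepsilon^{-2/q}$.
\item[(2)] For the hinge and absolute losses, $N_\ell(n,\lambda,\varepsilon)\gtrsim\lambda^{-1}\varepsilon^{-2}\min\{n,(\lambda\varepsilon)^{-1}\}$.
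\end{enumerate}
\end{theorem}

Combining the three theorems gives the copy complexity.

\begin{corollary}\label{cor}
Let $n\ge12$ and $\lambda,\varepsilon\in(0,c_0]$. For the hinge and absolute losses,
\[
N_\ell(n,\lambda,\varepsilon)\asymp
\begin{cases}
\lambda^{-2}\varepsilon^{-2},& n\le\lambda^{-1},\\
n\lambda^{-1}\varepsilon^{-2},& \lambda^{-1}\le n\le(\lambda\varepsilon)^{-1},\\
\lambda^{-2}\varepsilon^{-3},& n\ge(\lambda\varepsilon)^{-1}.
\end{cases}
\]
For the squared loss, $N_\ell(n,\lambda,\varepsilon)\asymp\lambda^{-2}\varepsilon^{-1}$. The same rate holds for the squared hinge and logistic losses when $n\lesssim\lambda^{-1}$.
\end{corollary}

\paragraph{Scope of the results.}
We count copies and not gates, and the algorithms measure many copies jointly. Part (1) of Theorem~\ref{thm:lower} uses the standard output format of a kernel machine, namely a coefficient vector. The lower bounds do not cover coherent access to a state preparation circuit and its inverse. We do not determine the complexity for mixed training states, or for the squared hinge and logistic losses when $n\gg\lambda^{-1}$.

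\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

By Theorem~\ref{thm:sketch}, we may analyze \eqref{eq:sgd} as if it were run on actual sketches of vectors $\varphi_i\in\C^m$ with the correct Gram matrix. In the fresh mode, these vectors are functions of $(i_1,\dots,i_T)$. In the reuse mode, they are fixed, and $Y_1,\dots,Y_n$ are independent of the indices. In that mode, all expectations below are conditional on a value of $(Y_1,\dots,Y_n)$ that satisfies \eqref{eq:uniform}. All moments that appear are finite, because $\ell'$ grows at most linearly.

\subsection{Estimation of the Prediction Error}

Put
\[
\delta_t=\widehat p_t-p_t,\qquad v_t=\E\sum_{s<t}\bigl(a_s^{(t)}\bigr)^2 .
\]
In the fresh mode, the compressed space depends on future examples. The first part of the next lemma shows that this dependence does not reach the iterates.

\begin{lemma}\label{lem:pred}
Let $R\ge m$ and $R'\ge3m$, and set $C_1=4C_0$. For every $t\le T$:
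\begin{enumerate}
\item[(1)] $W_t$ is independent of $i_t$;
\item[(2)] $\displaystyle\E\delta_t^2\le C_1\Bigl(\frac{v_t}{R'}+\frac{\E\|W_t\|^2+v_t}{R}\Bigr)$;
\item[(3)] in the fresh mode, $\E[\delta_t\mid i_1,\dots,i_T]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the reuse mode, (1) holds because $W_t$ is computed from the $Y_i$, the earlier indices, and the earlier update sketches. In the fresh mode, condition on all indices. The vector $a^{(t)}$ is a function of the labels and the inner products of the sketches from steps before $t$. Two families in $\C^m$ with the same Gram matrix differ by a unitary, and the Gaussian noise is unitarily invariant. The law of these inner products thus depends on the indices only through the Gram matrix of $\psi_{i_1},\dots,\psi_{i_{t-1}}$. Hence the conditional law of $W_t$ depends only on $i_1,\dots,i_{t-1}$, which proves (1).

Write $\sigma_t=\varphi_{i_t}\varphi_{i_t}^*$, $X_t=\sigma_t+\xi_t$, and $X_t'=\sigma_t+\xi_t'$. Define
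\[
\widetilde W_t=\sum_{s<t}a^{(t)}_sX_s',\qquad \Xi_t=\sum_{s<t}a_s^{(t)}\xi_s' .
\]
Since the Gram matrix is preserved, $\|\widetilde W_t-\Xi_t\|=\|W_t\|$ and $\ip{\widetilde W_t-\Xi_t}{\sigma_t}=p_t$. Therefore
\begin{equation}\label{eq:delta}
\delta_t=\ip{\Xi_t}{\sigma_t}+\ip{\widetilde W_t}{\xi_t}.
\end{equation}
Condition on all indices and all prediction sketches. The coefficient $a_s^{(t)}$ is a deterministic multiple of $g_s$, which is a function of $\xi_1',\dots,\xi'_{s-1}$. Thus $\Xi_t$ is a sum of martingale differences, and Proposition~\ref{prop:noise}(1) gives
\[
\E\ip{\Xi_t}{\sigma_t}^2\le\frac{3v_t}{R'},\qquad
\E\|\Xi_t\|^2\le v_t,\qquad
\E\|\widetilde W_t\|^2\le2\E\|W_t\|^2+2v_t .
\]
Moreover,
\[
\E\ip{\widetilde W_t}{\xi_t}^2\le\frac{C_0}{R}\,\E\|\widetilde W_t\|^2 .
\]
In the fresh mode, this follows from Proposition~\ref{prop:noise}(1), because $\xi_t$ is independent of $\widetilde W_t$ given the indices. In the reuse mode, it follows from \eqref{eq:uniform}, because $i_t$ is uniform and independent of $\widetilde W_t$. Substituting into \eqref{eq:delta} proves (2). In the fresh mode, both terms of \eqref{eq:delta} have mean zero given the indices, which proves (3).
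\end{proof}

\subsection{Proof of the Theorems in Subsection~\ref{sec:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\mu=c\varepsilon$ for a small absolute constant $c\le1$. Set
\[
T=\Bigl\lceil\frac1{\lambda\mu}\Bigr\rceil,\qquad m=\min\{n,T\},\qquad
R=\frac{20C_1}{\lambda\mu^{2/q}},\qquad R'=3m+\mu R .
\]
Use the reuse mode if $n\le T$ and the fresh mode otherwise. Note that $R\ge T\ge m$. Take $\lambda'=\lambda$ and
\[
\omega_t=t+\lceil24/\lambda\rceil,\qquad \eta_t=\frac2{\lambda(\omega_t+1)}\le\frac1{12}.
\]
The output is the coefficient vector of $\overline W=\sum_{t\le T}\omega_tW_t/\sum_{t\le T}\omega_t$.

We first record two properties of the loss. For every $p\in\R$,
\begin{equation}\label{eq:inexact}
\ell(p_t,y_{i_t})-\ell(p,y_{i_t})\le g_t(p_t-p)+2|\delta_t|^q,
\qquad
g_t^2\le1+4\ell(p_t,y_{i_t})+2|\delta_t|^q .
\end{equation}
For the first, add the convexity inequality $\ell(\widehat p_t)-\ell(p)\le g_t(\widehat p_t-p)$ to the bound $\ell(p_t)-\ell(\widehat p_t)\le g_t(p_t-\widehat p_t)+2|\delta_t|^q$, which holds for both values of $q$. The second is immediate for $q=1$. For $q=2$, it follows from $|g_t|\le|\ell'(p_t)|+|\delta_t|$ and the inequality $(\ell')^2\le2\ell$ for nonnegative functions with $1$-Lipschitz derivative.

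Define
\[
e_t=\E F(W_t)-F(W_\star),\qquad d_t=\E\|W_t-W_\star\|^2,\qquad b_t=\E|\delta_t|^q,
\]
and let $G_t=g_t\rho_{i_t}+\lambda W_t$. By Lemma~\ref{lem:pred}(1),
\[
\E\Bigl[\ell(p_t,y_{i_t})+\frac\lambda2\|W_t\|^2\Bigr]=\E F(W_t)\le1+e_t.
\]
Using \eqref{eq:inexact} with $p=\ip{W_\star}{\rho_{i_t}}$, we obtain
\[
\E\ip{G_t}{W_t-W_\star}\ge e_t+\frac\lambda2d_t-2b_t,\qquad
\E g_t^2\le5+4e_t+2b_t,\qquad
\E\|G_t\|^2\le10+8e_t+4b_t .
\]
We have $W_{t+1}=W_t-\eta_tG_t$ and $v_{t+1}=(1-\lambda\eta_t)^2v_t+\eta_t^2\E g_t^2$. Also, $(1-\lambda\eta_t)^2\le(1-\lambda\eta_t)-\lambda\eta_t/2$. The potential $\Phi_t=d_t+v_t$ therefore satisfies
\begin{align}
\Phi_{t+1}
&\le(1-\lambda\eta_t)\Phi_t-\eta_t\Bigl(2e_t+\frac\lambda2v_t-4b_t\Bigr)+\eta_t^2(15+12e_t+6b_t)\notag\\
&\le(1-\lambda\eta_t)\Phi_t-\eta_t\Bigl(e_t+\frac\lambda2v_t-5b_t\Bigr)+15\eta_t^2 .\label{eq:pot}
\end{align}

Next we bound $b_t$. For $q\in\{1,2\}$ we have $|\delta|^q\le\mu+\mu^{1-2/q}\delta^2$. Lemma~\ref{lem:pred}(2), together with $R'\ge\mu R$ and $\lambda\E\|W_t\|^2\le2(1+e_t)$, gives
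\[
b_t\le\mu+\frac1{20}\bigl(\lambda v_t+2\mu(1+e_t)+\mu\lambda v_t\bigr)
\le\mu+\frac{\lambda v_t+e_t+\mu}{10}.
\]
Substituting into \eqref{eq:pot} cancels the term in $v_t$ and leaves
\[
\Phi_{t+1}\le(1-\lambda\eta_t)\Phi_t-\frac{\eta_t}2e_t+6\mu\eta_t+15\eta_t^2 .
\]
Multiplying by $\omega_t/\eta_t$ yields
\[
\frac{\omega_te_t}2\le\frac\lambda2\bigl[\omega_t(\omega_t-1)\Phi_t-\omega_{t+1}(\omega_{t+1}-1)\Phi_{t+1}\bigr]+6\mu\omega_t+\frac{30}\lambda .
\]
Sum over $t\le T$ and use $\Phi_1\le2/\lambda$, $\omega_1\le26/\lambda$, and $\sum_t\omega_t\ge T^2/2$. By convexity,
\[
\E F(\overline W)-F(W_\star)\lesssim\frac1{(\lambda T)^2}+\mu+\frac1{\lambda T}\lesssim\mu .
\]
Choose $c$ so that this expectation is at most $\varepsilon/10$.

By \eqref{eq:cost}, the expected number of copies is
\[
mR+3mT+\mu RT\lesssim\frac{m+\lambda^{-1}}{\lambda\,\varepsilon^{2/q}}.
\]
The algorithm aborts if the Poisson counts sum to more than ten times their mean. Each of three events has probability at most $1/10$: aborting, violating \eqref{eq:uniform} in the reuse mode, and otherwise missing accuracy $\varepsilon$. The algorithm thus succeeds with probability at least $7/10$.
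\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
Define $\Sigma W=\frac1n\sum_i\ip W{\rho_i}\rho_i$ and $B=\frac1n\sum_iy_i\rho_i$, and write $\|W\|_\lambda^2=\ip W{(\Sigma+\lambda)W}$. Then
\[
(\Sigma+\lambda)W_\star=B,\qquad F(W)-F(W_\star)=\tfrac12\|W-W_\star\|_\lambda^2 .
\]
One run of the algorithm is as follows. With $\beta=(1+\lambda/8)^{-1}$, draw $T$ from the distribution
\[
\mathbb P(T=k)=k(1-\beta)^2\beta^{k-1},\qquad k\ge1 .
\]
Thus $T-1$ is a sum of two independent geometric variables with mean $8/\lambda$, so $\E T\le17/\lambda$ and $\E T^2\lesssim\lambda^{-2}$. Run \eqref{eq:sgd} in the fresh mode with $\lambda'=0$, $\eta_t=1/8$, and $R=R'=2C_1T$. Return $\overline W=\frac1T\sum_{t\le T}W_t$. By \eqref{eq:cost}, a run uses $4C_1\E T^2\lesssim\lambda^{-2}$ copies in expectation.

\medskip\noindent
\emph{The mean of a run.} Condition on $T$. Since $g_t=p_t+\delta_t-y_{i_t}$, parts (1) and (3) of Lemma~\ref{lem:pred} give $\E[g_t\rho_{i_t}]=\Sigma\,\E W_t-B$. Hence $\E[W_t\mid T]=M_t$ for $t\le T$, where the sequence
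\[
M_1=0,\qquad M_{t+1}=M_t-\tfrac18(\Sigma M_t-B)
\]
does not depend on $T$. Averaging over $T$ gives
\[
M:=\E\overline W=\sum_{t\ge1}(1-\beta)\beta^{t-1}M_t .
\]
Geometric averages of gradient descent iterates are ridge solutions, as observed in \cite{neu}. Indeed, the recursion gives $M=\beta\bigl(M-\frac18(\Sigma M-B)\bigr)$, which is equivalent to $(\Sigma+\lambda)M=B$. Therefore $\E\overline W=W_\star$.

\medskip\noindent
\emph{The second moment of a run.} Condition again on $T$, and let $\Phi_t=\E\|W_t\|^2+v_t$. Lemma~\ref{lem:pred}(2) gives $\E\delta_t^2\le\Phi_t/T$. Write $g_t=p_t-r_t$ with $r_t=y_{i_t}-\delta_t$. Then $-2g_tp_t\le r_t^2-p_t^2$, $g_t^2\le2p_t^2+2r_t^2$, and $r_t^2\le2+2\delta_t^2$. By \eqref{eq:W},
\[
\Phi_{t+1}-\Phi_t=-\frac14\E[g_tp_t]+\frac1{32}\E g_t^2
\le-\frac1{16}\E p_t^2+\frac38\Bigl(1+\frac{\Phi_t}T\Bigr).
\]
Since $\Phi_1=0$, induction gives $\Phi_t\le\frac34(t-1)$ for $t\le T+1$. Summation then gives $\sum_{t\le T}\E p_t^2\le12T$. By Lemma~\ref{lem:pred}(1), $\E p_t^2=\E\ip{W_t}{\Sigma W_t}$. Convexity now yields
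\[
\E\bigl[\|\overline W\|_\lambda^2\mid T\bigr]\le12+\lambda T,
\qquad\text{and hence}\qquad
\E\|\overline W-W_\star\|_\lambda^2\le\E\|\overline W\|_\lambda^2\le29 .
\]

The average of $S=\lceil145/\varepsilon\rceil$ independent runs has expected objective error at most $29/(2S)\le\varepsilon/10$. It uses $O(\lambda^{-2}\varepsilon^{-1})$ copies in expectation. Aborting at ten times this expectation and applying Markov's inequality twice gives success probability at least $4/5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We first realize linear prediction problems as fidelity kernel problems. Given $(z_i,y_i)_{i\le k}$ with $z_i\in\R^d$ and $|z_i|\le1/2$, let
\[
f(w)=\frac1k\sum_{i=1}^k\ell(w^\top z_i,y_i)+\frac\lambda2|w|^2 .
\]
Let $e_*$ be a unit vector orthogonal to $\R^d$, and define the unit vector
\[
\psi(z)=a\,e_*+\frac z{\sqrt2\,a},\qquad a=\Bigl(\frac{1+\sqrt{1-2|z|^2}}2\Bigr)^{1/2}.
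\]
Since $a$ is a smooth positive function of $|z|^2\in[0,1/4]$,
\begin{equation}\label{eq:lip}
|\psi(z)-\psi(z')|\lesssim|z-z'| .
\end{equation}

\begin{lemma}\label{lem:real}
Suppose that $\ell$ is convex in $p$ and $\ell(-p,-y)=\ell(p,y)$. Consider the $2k$ training examples $(\psi(\pm z_i),\pm y_i)$. If $(\alpha_{i,\pm})$ is $\varepsilon$-optimal for them, then $w=\sum_i(\alpha_{i,+}-\alpha_{i,-})z_i$ satisfies $f(w)\le\min f+\varepsilon$.
\end{lemma}

\begin{proof}
The map $Jz=(e_*z^\top+ze_*^\top)/\sqrt2$ is an isometry. We have $\psi(\pm z)\psi(\pm z)^*=\pm Jz+E(z)$, where $E(z)=a^2e_*e_*^\top+zz^\top/(2a^2)$ is orthogonal to the range of $J$. For Hermitian $W$, put $w=J^*W$ and $s_i=\ip W{E(z_i)}$. The two examples with index $i$ have total loss
\[
\ell(w^\top z_i+s_i,y_i)+\ell(w^\top z_i-s_i,y_i)\ge2\ell(w^\top z_i,y_i).
\]
Since $\|W\|\ge|w|$, we get $F(W)\ge f(J^*W)$, with equality on the range of $J$. Thus $\min F=\min f$. Finally, $J^*W(\alpha)=\sum_i(\alpha_{i,+}-\alpha_{i,-})z_i$.
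\end{proof}

All five losses have the required symmetry. Both constructions below repeat a feature vector with the three labels $+1,+1,-1$, which produces the total loss
\[
h(p)=2\ell(p,1)+\ell(p,-1).
\]
For the hinge and absolute losses, checking the three linear pieces of $h$ shows that
\begin{equation}\label{eq:kink}
h(p)-h(1)\ge|p-1|\qquad\text{for all }p .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(1)]
The construction forces one coefficient to be of order $\lambda^{-1}$, so that a small change of the corresponding state has a large effect. For $\theta\in[0,\lambda]$, take four examples in $\R^2$: the vector $e_1/4$ with labels $+1,+1,-1$, and the vector $\theta e_1+\sqrt\lambda\,e_2/4$ with label $+1$. The objective is
\[
f_\theta(w)=H(w_1)+\frac14\ell\Bigl(\theta w_1+\frac{\sqrt\lambda}4w_2,1\Bigr)+\frac\lambda2w_2^2,
\qquad H(x)=\frac14h(x/4)+\frac\lambda2x^2 .
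\]
Lemma~\ref{lem:real} turns these examples into eight training states in $\C^3$. An output $\alpha$ determines numbers $A,B$, without reference to $\theta$, such that the associated vector is
\[
w^\theta=\bigl(A+\theta B,\ \sqrt\lambda\,B/4\bigr).
\]

For small $\lambda$, the minimizer $\bar x$ of $H$ lies in $[0,4]$ and satisfies
\begin{equation}\label{eq:growth}
H(x)-H(\bar x)\ge c\min\{|x-\bar x|^q,|x-\bar x|\}.
\end{equation}
For $q=1$, this holds with $\bar x=4$, since \eqref{eq:kink} gives $H(x)-H(4)\ge(\frac1{16}-4\lambda)|x-4|$. For the three smooth losses, $h$ is minimized at $1/3$ or at $\log2$, so $\bar x\in[0,3)$. Moreover, $h''\ge c$ on $(-1,1)$. This gives quadratic growth within distance $1$ of $\bar x$, and convexity gives linear growth beyond it.

Suppose that the same $\alpha$ is $\varepsilon$-optimal for $\theta=0$ and for some $\theta=\theta_1\in(0,\lambda]$. At $\theta=0$ the objective separates. In terms of $p=\lambda B/16$, its second part is $\frac14\ell(p,1)+8p^2$. The minimizer $p_*$ of this function is a positive constant, because $\ell'(0,1)<0$. We have $8(p-p_*)^2\le\varepsilon$, so $p\asymp1$ and $B\gtrsim\lambda^{-1}$ when $c_0$ is small.

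Now let $\theta\in\{0,\theta_1\}$. Since $f_\theta(w^\theta)\le2$, we have $|w_1^\theta|\le2/\sqrt\lambda$. Thus $\theta x+p$ stays in a fixed bounded interval as $x$ ranges between $w_1^\theta$ and $\bar x$, and $\ell(\cdot,1)$ is Lipschitz on that interval. Comparing $w^\theta$ with $(\bar x,w_2^\theta)$ gives
\[
H(w^\theta_1)-H(\bar x)\le\varepsilon+C\theta|w_1^\theta-\bar x| .
\]
For small $c_0$, this and \eqref{eq:growth} imply $|w_1^\theta-\bar x|\lesssim\varepsilon^{1/q}+\theta$. Consequently,
\[
\theta_1/\lambda\lesssim\theta_1B=w_1^{\theta_1}-w_1^0\lesssim\varepsilon^{1/q}+\theta_1 .
\]
Since $\lambda$ is small, it follows that $\theta_1\le C_2\lambda\varepsilon^{1/q}$ for an absolute constant $C_2$.

Choose $\theta_1=2C_2\lambda\varepsilon^{1/q}$, which is at most $\lambda$ for small $c_0$. Then no output is $\varepsilon$-optimal for both training sets. The two output distributions of a successful algorithm are therefore at total variation distance at least $1/3$. Only two of the eight states depend on $\theta$, and an algorithm with budget $N$ can be simulated from $N$ copies of each of them. By \eqref{eq:helstrom} and \eqref{eq:lip}, $1\lesssim N\theta_1^2$, which is the claim.
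\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(2)]
Here we hide one bit in the margin of each of many examples. Let $\zeta=1200\varepsilon$, and take $c_0$ so small that $\zeta\le1/2$ and $\lambda\le1/192$. Set
\[
d=\min\Bigl\{\Bigl\lfloor\frac n{12}\Bigr\rfloor,\Bigl\lfloor\frac1{192\lambda\zeta}\Bigr\rfloor\Bigr\}\asymp\min\{n,(\lambda\varepsilon)^{-1}\}.
\]
For $u\in\{\pm1\}^d$, define vectors in $\R^{d+1}$ by
\[
z_{j,\varsigma}=4\sqrt\lambda\,(1-\varsigma\zeta u_j)\,e_0+\frac\varsigma4e_j,
\qquad 1\le j\le d,\quad\varsigma\in\{\pm1\},
\]
and repeat each with the labels $+1,+1,-1$. Since $|z_{j,\varsigma}|^2\le36\lambda+\frac1{16}\le\frac14$, Lemma~\ref{lem:real} gives a training set of size $12d\le n$. The linear objective is
\[
f_u(w)=\frac1{6d}\sum_{j,\varsigma}h(w^\top z_{j,\varsigma})+\frac\lambda2|w|^2 .
\]

The vector $w^\circ=e_0/(4\sqrt\lambda)+4\zeta\sum_ju_je_j$ predicts exactly $1$ on every $z_{j,\varsigma}$. For any $w$, put
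\[
\Delta=w-w^\circ,\qquad A=4\sqrt\lambda\,\Delta_0,\qquad \bar\Delta=\frac1d\sum_{j=1}^d|\Delta_j| .
\]
Then $w^\top z_{j,\varsigma}-1=A+\varsigma(\Delta_j/4-\zeta u_jA)$, and so
\[
\frac12\sum_\varsigma|w^\top z_{j,\varsigma}-1|
=\max\{|A|,|\Delta_j/4-\zeta u_jA|\}\ge\frac{|A|}4+\frac{|\Delta_j|}8 .
\]
The regularizer changes by at least $\lambda\Delta^\top w^\circ\ge-|A|/16-4\lambda\zeta d\,\bar\Delta$. Together with \eqref{eq:kink}, this gives
\begin{equation}\label{eq:bits}
f_u(w)-f_u(w^\circ)\ge\frac{|A|}{12}+\frac{\bar\Delta}{24}-\frac{|A|}{16}-\frac{\bar\Delta}{48}\ge\frac{\bar\Delta}{48}.
\end{equation}

Draw $u$ uniformly and run a successful algorithm with budget $N$. For $j\ge1$, the coordinate $w_j$ of the vector in Lemma~\ref{lem:real} can be computed from $\alpha$ without knowing $u$. Let $\widehat u_j$ be its sign. A wrong sign implies $|\Delta_j|\ge4\zeta$. By \eqref{eq:bits}, an $\varepsilon$-optimal output has at most a fraction $12\varepsilon/\zeta=1/100$ of wrong signs.

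Let $N_j$ be the number of requested copies of the four states $\psi(\pm z_{j,\pm1})$, and let $\kappa=100N/d$. At most $d/100$ indices have $N_j>\kappa$. Averaging over $j$, we find an index with
\[
\mathbb P(\widehat u_j\ne u_j)+\mathbb P(N_j>\kappa)\le\frac13+\frac2{100}<\frac38 .
\]
Stop the algorithm, and guess arbitrarily, if it would make $N_j$ exceed $\kappa$. This gives a test for $u_j$ with error probability below $3/8$. The test can be simulated from $\lfloor\kappa\rfloor$ copies of each of these four states, by drawing the other bits of $u$ and preparing the other states internally. Its outcome distributions under $u_j=\pm1$ are at total variation distance at least $1/4$. Flipping $u_j$ moves $z_{j,\varsigma}$ by $8\sqrt\lambda\,\zeta$. Hence \eqref{eq:helstrom} and \eqref{eq:lip} give $1\lesssim\kappa\lambda\zeta^2$, that is, $N\gtrsim d/(\lambda\varepsilon^2)$.
\end{proof}

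\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:sketch}}\label{app}

Theorem~\ref{thm:sketch} follows from two lemmas.

\begin{lemma}[Compression]\label{lem:compress}
For $m\le D$ and $k\ge1$, there is a quantum channel $\mathcal C$ from $(\C^D)^{\otimes k}$ to $(\C^m)^{\otimes k}$ such that, for every isometry $V:\C^m\to\C^D$ and every density matrix $\omega$ on $(\C^m)^{\otimes k}$,
\[
\mathcal C\bigl(V^{\otimes k}\omega\,(V^*)^{\otimes k}\bigr)=\int_{U(m)}U^{\otimes k}\omega\,(U^*)^{\otimes k}\,\mathrm dU ,
\]
where $\mathrm dU$ is the Haar probability measure.
\end{lemma}

\begin{proof}
The channel measures $\nu$ in \eqref{eq:SW}, traces out $\mathcal Q_\nu^D$, and appends the maximally mixed state of $\mathcal Q_\nu^m$. If $\nu$ has more than $m$ rows, it outputs an arbitrary fixed state.

The isometry $V^{\otimes k}$ commutes with permutations of the tensor factors. By Schur's lemma, $V^{\otimes k}=\bigoplus_\nu I_{\mathcal S_\nu}\otimes V_\nu$, where $\nu$ has at most $m$ rows and each $V_\nu:\mathcal Q^m_\nu\to\mathcal Q^D_\nu$ is an isometry. Applying an isometry to a register does not change the partial trace over that register. Writing $\Pi_\nu$ for the projection onto the summand $\nu$ of $(\C^m)^{\otimes k}$, the output is therefore
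\[
\bigoplus_\nu\tr_{\mathcal Q^m_\nu}(\Pi_\nu\omega\Pi_\nu)\otimes\frac{I_{\mathcal Q^m_\nu}}{\dim\mathcal Q_\nu^m}.
\]
The $\mathcal Q_\nu^m$ are pairwise inequivalent irreducible representations of $U(m)$. By Schur's lemma again, this matrix is the Haar average in the statement.
\end{proof}

\begin{lemma}[Gaussian readout]\label{lem:readout}
Let $\varphi\in\C^m$ be an unknown unit vector and let $k\sim{\rm Poisson}(R)$. There is a measurement on $k$ copies of $\varphi$ whose output, averaged over $k$, is a sketch of $\varphi$ with intensity $R$.
\end{lemma}

\begin{proof}
Use the positive operator-valued measure
\[
\frac{(vv^*)^{\otimes k}}{k!}\,\frac{e^{-|v|^2}}{\pi^m}\,\mathrm dv,\qquad v\in\C^m .
\]
By Wick's formula, its total mass is the average of the $k!$ permutation operators. This is the projection onto the symmetric subspace, which contains $\varphi^{\otimes k}$. We complete the measurement arbitrarily on the orthogonal complement. After averaging over $k$, the outcome has density
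\[
\frac{e^{-R-|v|^2}}{\pi^m}\sum_{k\ge0}\frac{(R|\varphi^*v|^2)^k}{(k!)^2}
=\frac1{2\pi}\int_0^{2\pi}\frac1{\pi^m}\exp\bigl(-|v-\sqrt R\,e^{\mathrm i\vartheta}\varphi|^2\bigr)\,\mathrm d\vartheta .
\]
The identity holds because the average of $\exp(xe^{-\mathrm i\vartheta}+\bar xe^{\mathrm i\vartheta})$ over $\vartheta$ equals $\sum_k|x|^{2k}/(k!)^2$. Hence $v$ has the law of $\sqrt R\,e^{\mathrm i\vartheta}(\varphi+z)$, with $\vartheta$ uniform and $z$ as in the definition of a sketch. Output $(vv^*-I)/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
By padding with zero coordinates, assume that $D\ge m$. Equality of the Gram matrices gives an isometry $V:\C^m\to\C^D$ with $\chi_l=V\varphi_l$ for all $l$. Draw the counts $k_l$ and apply Lemma~\ref{lem:compress} to all $\sum_lk_l$ copies. For every value of the counts, the result is the mixture of the states $\bigotimes_l(U\varphi_l)^{\otimes k_l}$ over a Haar-random $U$. We may thus regard $U$ as independent of the counts.

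Apply Lemma~\ref{lem:readout} to each group of copies. Given $U$, the outputs are independent sketches of the vectors $U\varphi_l$. By unitary invariance of the noise, they have the joint law of $(UX_lU^*)_{l\le L}$. Their pairwise inner products are therefore distributed as $(\ip{X_l}{X_{l'}})_{l,l'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
(1) We have $\xi=\varphi z^*+z\varphi^*+(zz^*-I/R)$, so $\E\xi=0$. In
\[
\ip\xi A=2\operatorname{Re}(z^*A\varphi)+\bigl(z^*Az-\tr A/R\bigr),
\]
the two terms are uncorrelated because odd Gaussian moments vanish. Diagonalizing $A$ gives
\[
\E\ip\xi A^2=\frac{2|A\varphi|^2}R+\frac{\|A\|^2}{R^2},
\]
which is at most $3\|A\|^2/R$ for $R\ge1$. The standard orthonormal basis $(A_b)$ of the Hermitian matrices has $m^2$ elements and satisfies $\sum_bA_b^2=mI$. Summing over it gives $\E\|\xi\|^2=2m/R+m^2/R^2$, which is at most $1$ for $R\ge3m$.

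(2) Let $P$ and $Z$ be the $m\times m$ matrices with columns $\varphi_i$ and $z_i$. An $m\times m$ matrix of independent standard Gaussians has expected operator norm $O(\sqrt m)$ \cite{vershynin}. By Markov's inequality, $\|Z\|_{\rm op}\lesssim\sqrt{m/R}$ with probability at least $9/10$. For a unit vector $x\in\R^m$ and $\Lambda=\operatorname{diag}(x)$,
\[
\sum_ix_i\xi_i=P\Lambda Z^*+Z\Lambda P^*+Z\Lambda Z^*-\frac{\tr\Lambda}RI .
\]
Since $\|P\Lambda\|=\|\Lambda\|=1$ and $|\tr\Lambda|\le\sqrt m$, on the above event
\[
\Bigl\|\sum_ix_i\xi_i\Bigr\|\le2\|Z\|_{\rm op}+\|Z\|_{\rm op}^2+\frac mR\lesssim\sqrt{\frac mR},
\]
where we used $R\ge m$. The adjoint map $A\mapsto(\ip{\xi_i}A)_{i\le m}$ has the same operator norm, which gives \eqref{eq:uniform}.
\end{proof}

\end{document}
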